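\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Nh}{\mathcal{N}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{Reduced basis approximation of a non-symmetric dominant eigenvalue with one parameter: sharp bounds in terms of the spectral gap}
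\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we determine how well the spectral gap alone controls the reduced basis approximation of the dominant eigenvalue of a non-symmetric problem $B(\mu)u=kAu$, where $A$ is fixed and $B$ is affine in $\mu\in[-1,1]$. We assume that, on the whole interval, this eigenvalue is simple and lies in $[1,K]$, and that the dominance ratio is at most $e^{-\gamma}$. The error of the two-sided Rayleigh quotient built from the snapshots at $\mu=0$ is then at most $\cC\mu^2$, whatever the size and non-normality of the matrices. We prove that the best constant is $\cC=\exp\big(2\pi\sqrt{(\log K)/\gamma}+O(\log\frac1\gamma)\big)$ as $\gamma\to0$ with $K$ fixed, whereas it is of order $1/\gamma$ for symmetric problems. We also show that the worst-case eigenvalue error of the best affine reduced model of dimension $N$, with complex entries allowed, is $e^{-(\gamma+o(1))N}$. Galerkin projection on suitable direct and adjoint snapshots attains this rate if the reduced problem keeps the gap, a comparable range, and the correct dominant eigenvalue at the snapshots. Finally, the order $1/\gamma$ is recovered when $A$ is an M-matrix and $B(\mu)$ is nonnegative, as in monotone discretizations of multigroup diffusion.
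\end{abstract}

\section{Introduction}

This work is concerned with the accuracy of reduced-order models for the dominant eigenvalue of a parametrized non-symmetric problem. The motivating application is criticality in neutronics, where this eigenvalue is the multiplication factor of a reactor core and has to be evaluated for many values of the cross sections.

Conjungo Taumhas, Dusson, Ehrlacher, Leli\`evre and Madiot~\cite{CDELM} introduced a reduced basis method for such problems, based on direct and adjoint snapshots; see also~\cite{Apollo,GR}. They bound the eigenvalue error by a product of two residual norms and a \emph{prefactor}. In the symmetric case, the prefactor is essentially the inverse of the spectral gap. In general, it involves the norm of a reduced resolvent, which is related in~\cite{CDELM} to a numerical range and, for nearly symmetric matrices, to the gap of the symmetric part. Resolvent norms also govern the finite element estimates of~\cite{GGMO} and quantitative perturbation theory~\cite{Kato,Kloeckner}. For the convergence of snapshot methods, we refer to~\cite{SK,MMG} in the Hermitian case, and to the recent work~\cite{HN}, where rates are deduced from the polynomial approximation of eigenvectors.

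It is pointed out in~\cite{CDELM} that the role of the spectral gap is unclear without symmetry. Indeed, the gap at a given parameter value bounds neither the prefactor nor the variation of the eigenvectors. However, the method of~\cite{CDELM} assumes a gap for \emph{every} parameter value, and it relies on an affine parametrization. We show that these two features together constrain the eigenvalue, and we find to what extent. Our main setting is the problem $B(\mu)u=kAu$, with $A$ fixed and $B$ affine in $\mu\in[-1,1]$. The dominant eigenvalue $k(\mu)$ is simple and lies in $[1,K]$, and all other eigenvalues have modulus at most $e^{-\gamma}k(\mu)$.

We make three contributions. First, we consider the approximation built from the direct and adjoint snapshots at $\mu=0$. Its error is at most $\cC\mu^2$, and the best constant valid for matrices of all sizes satisfies
\begin{equation}\label{eq:main}
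\log\cC=2\pi\sqrt{\frac{\log K}{\gamma}}+O\Big(\log\frac1\gamma\Big)\qquad(\gamma\to0,\ K\text{ fixed}).
\end{equation}
Thus an estimate involving only $\gamma$ and $K$ exists, but none is polynomial in $1/\gamma$. The lower bound holds even for $A=I$, uniformly bounded matrices, and equal direct and adjoint snapshots. Second, we prove that the optimal worst-case convergence factor of affine reduced models with complex entries, per unit of dimension, is exactly $e^{-\gamma}$. The Galerkin method of~\cite{CDELM} attains it for suitable snapshots, provided that the reduced problem keeps the gap and a comparable range, and has no spurious dominant eigenvalue at the snapshots. Third, we show that $\cC=O(1/\gamma)$, as in the symmetric case, when $A$ is an M-matrix and $B(\mu)$ is nonnegative. Here the diagonal of $A$ may also depend affinely on $\mu$.

All three results come from a description of the functions $k$ that can occur (Lemma~\ref{lem:structure} and Proposition~\ref{prop:realization}). The idea of applying maximum principles to spectra rather than to norms goes back to Vesentini~\cite{Vesentini} and to the spectral Schwarz lemma~\cite{Globevnik}. Our constructions borrow from polynomial approximation with varying weights~\cite{ST,PV}, from Baxter's use of the Wiener algebra~\cite{Baxter}, and from the encoding of characteristic polynomials by cycles in inverse spectral problems~\cite{KOR}. We are not aware of earlier versions of this description, of~\eqref{eq:main}, or of the optimal rate.

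The article is organized in the following way. Section~\ref{sec:setting} sets up the problem. The upper and lower bounds in~\eqref{eq:main} are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. Section~\ref{sec:rate} deals with convergence rates, and Section~\ref{sec:positive} with nonnegative problems.

\section{Reduced basis method under a uniform spectral gap}\label{sec:setting}

This section introduces the class of problems under study and their reduced models. Two elementary examples then indicate what can be expected from the gap.

\subsection{High-fidelity problem}

Throughout, $\cP=[-1,1]$, $0<\gamma\le1$, $K>1$ and $L=\log K$. We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $\spr$ for the spectral radius. Let $A(\mu)=A_0+\mu A_1$ and $B(\mu)=B_0+\mu B_1$ be real matrices of size $\Nh$, with $A(\mu)$ invertible on $\cP$, and let $M(\mu)=A(\mu)^{-1}B(\mu)$. The following is a quantitative form of the standing assumption of~\cite{CDELM}.

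\begin{assumption}\label{ass:gap}
For every $\mu\in\cP$, the matrix $M(\mu)$ has an algebraically simple eigenvalue $k(\mu)\in[1,K]$, and all its other eigenvalues have modulus at most $e^{-\gamma}k(\mu)$.
\end{assumption}

The function $k$ is then real-analytic on $\cP$. The direct and adjoint eigenvectors are unit vectors such that
\[
B(\mu)u_\mu=k(\mu)A(\mu)u_\mu,\qquad B(\mu)^Tu^*_\mu=k(\mu)A(\mu)^Tu^*_\mu .
\]
We denote by $\cF(\gamma,K)$ the class of problems, of all sizes $\Nh$, that satisfy Assumption~\ref{ass:gap} and have $A_1=0$. For these problems we write $A=A_0$. No norm enters this definition.

\subsection{Reduced-order models}

A \emph{reduced model of dimension $N$} is a pair of complex $N\times N$ matrices $A_N(\mu)$, $B_N(\mu)$, affine in $\mu$, such that on $\cP$ the matrix $A_N(\mu)$ is invertible and $A_N(\mu)^{-1}B_N(\mu)$ has a unique eigenvalue $k_N(\mu)$ of largest modulus, which is simple and positive. In~\cite{CDELM}, the matrices are obtained by Galerkin projection on
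\begin{equation}\label{eq:V}
\V_n=\mathrm{Span}\{u_{\mu_1},u^*_{\mu_1},\dots,u_{\mu_n},u^*_{\mu_n}\},
\end{equation}
and these properties of $k_N$ are assumed.

The eigenvalue estimate of~\cite{CDELM} applies to two-sided Rayleigh quotients. For a problem in $\cF(\gamma,K)$, the quotient built from the snapshots at $\mu=0$ is
\[
\frac{\langle u_0^*,B(\mu)u_0\rangle}{\langle u_0^*,Au_0\rangle}=k(0)+\mu k'(0).
\]
Both residuals are linear in $\mu$, so that the natural measure of its error is
\begin{equation}\label{eq:C}
\cC(k)=\sup_{0<|\mu|\le1}\frac{|k(\mu)-k(0)-\mu k'(0)|}{\mu^2}.
\end{equation}
When $u_0=u_0^*$, this quotient is also the Galerkin eigenvalue on $\V_1$ with $\mu_1=0$.

\subsection{Two elementary examples}\label{sec:examples}

If a problem in $\cF(\gamma,K)$ has $A=I$ and $B(\mu)$ symmetric, then $\|B_1\|\le K$, and second-order perturbation theory gives $\cC(k)\le K^2/(1-e^{-\gamma})$. The order $1/\gamma$ is attained by
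\begin{equation}\label{eq:sym}
B(\mu)=\begin{pmatrix}1+c\mu&\gamma/2\\ \gamma/2&1-c\mu\end{pmatrix},\qquad c=\tfrac12\min(1,K-1),\quad\gamma\le2c.
\end{equation}
Indeed, the eigenvalues are $1\pm(c^2\mu^2+\gamma^2/4)^{1/2}$, so that Assumption~\ref{ass:gap} holds and $\cC(k)=c^2/\gamma$.

Now let $A=I$, and define $B(\mu)$ on an orthonormal basis $e_0,\dots,e_n$ by
\[
B(\mu)e_0=e_0+\varepsilon\mu e_1,\qquad B(\mu)e_i=2e_{i+1}\quad(1\le i<n),\qquad B(\mu)e_n=\varepsilon\mu e_0 .
\]
The characteristic equation is $z^n(z-1)=2^{n-1}\varepsilon^2\mu^2$. We have $u_0=u_0^*=e_0$, and both residuals have norm $|\varepsilon\mu|$. Three conclusions follow by taking $n$ large.
\begin{itemize}
\item For $\varepsilon=1$, we have $1\le k\le2$ and $\cC(k)\ge2^{n-1}$, although the spectrum of $B_0$ is $\{0,1\}$. A gap at the snapshot is therefore not enough.
\item For small $\varepsilon>0$, the problem lies in $\cF(1,K)$, while the error divided by the product of the residual norms tends to $2^{n-1}$ as $\mu\to0$. The prefactor itself thus cannot be replaced by a function of $\gamma$ and $K$. This is why~\eqref{eq:C} compares the error with $\mu^2$.
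\item If $\varepsilon=1$ and the last relation is changed to $B(\mu)e_n=0$, the spectrum is $\{0,1\}$ for all $\mu$, and $u_\mu$ is proportional to $e_0+\mu\sum_{i\ge1}2^{i-1}e_i$. Even a uniform gap does not control the variation of the eigenvectors.
\end{itemize}

\section{Error estimation from the spectral gap}\label{sec:upper}

The purpose of this section is to bound $\cC(k)$ in terms of $\gamma$ and $K$. In Section~\ref{sec:change}, we translate the gap into a property of the function $k$ alone. The estimate is derived in Section~\ref{sec:estimate}.

\subsection{A change of parameter}\label{sec:change}

Let $k$ be any positive real-analytic function on $\cP$. We set $J(\zeta)=(\zeta+\zeta^{-1})/2$ and
\begin{gather}
f(t)=\log k(\cos t)=\sum_{m\ge0}f_m\cos mt,\qquad \theta(t)=t-\sum_{m\ge1}f_m\sin mt,\label{eq:theta}\\
h(\zeta)=\sum_{m\ge0}f_m\zeta^m,\qquad F(\zeta)=\zeta e^{-h(\zeta)},\qquad \psi(\zeta)=F(\zeta)\,k(J(\zeta)).\notag
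\end{gather}
The functions $h$ and $F$ are holomorphic near the closed unit disc. The function $\psi$ is holomorphic near the unit circle, and $\psi(e^{it})=e^{i\theta(t)}$. If $1\le k\le K$, then $0\le\Re h\le L$ in the disc. Expanding the logarithm in a Fourier series gives
\begin{equation}\label{eq:potential}
\Re h(\zeta)=f_0+\frac1\pi\int_0^{2\pi}\log|\zeta-e^{it}|\;\theta'(t)\,dt,\qquad|\zeta|\le1 .
\end{equation}

\begin{definition}
Let $g>0$. The function $k$ is $g$-admissible if $\theta'>0$ on $\R$ and the inverse of $\psi$ on the unit circle extends to a holomorphic map $\omega$ from the annulus $e^{-g}<|z|<1$ into the open unit disc.
\end{definition}

When $\theta'>0$, we denote the inverse of $\theta$ by $\tau$. Since $\omega(e^{ix})=e^{i\tau(x)}$, the following condition implies $g$-admissibility:
\begin{equation}\label{eq:strip}
\tau\text{ is holomorphic in the strip }|\Im x|<g,\quad\text{and }\Im\tau(x)>0\text{ for }0<\Im x<g .
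\end{equation}

\begin{lemma}\label{lem:structure}
Let $M$ be a matrix function satisfying Assumption~\ref{ass:gap}.
\begin{enumerate}
\item[(a)] If $M$ is affine, then $k$ is $\gamma$-admissible, and $\spr M(\mu)\le5K$ for all complex $|\mu|\le2$. Moreover, for $e^{-\gamma}<|z|<1$, the point $\omega(z)$ is the only $\zeta$ in the unit disc such that $z$ is an eigenvalue of $X(\zeta):=F(\zeta)M(J(\zeta))$.
\item[(b)] Let $0<\rho<1$. If $M$ is holomorphic near the filled ellipse $\{J(\zeta):\rho\le|\zeta|\le1\}$ and $\spr M\le e^{-\gamma}/\rho$ on it, then $\theta'>0$ and~\eqref{eq:strip} holds with $g=\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\cD$ be the unit disc in case (a) and the annulus $\rho<|\zeta|<1$ in case (b). The function $X$ is holomorphic near $\overline\cD$, since in case (a) the zero of $F$ cancels the pole of $J$. On the unit circle, $X(\zeta)$ has the eigenvalue $\psi(\zeta)$, and its other eigenvalues have modulus at most $e^{-\gamma}$. In case (b), all its eigenvalues have modulus at most $e^{-\gamma}$ on $|\zeta|=\rho$, because $|F(\zeta)|\le|\zeta|$.

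For $|z|>e^{-\gamma}$, let $\Delta_z(\zeta)=\det(I-X(\zeta)/z)$. On each boundary circle, the product of $1-\lambda/z$ over the eigenvalues with $|\lambda|\le e^{-\gamma}$ has a continuous logarithm, namely the sum of the principal logarithms. Its winding number is therefore zero. Since $\psi$ has degree one, the remaining factor $1-\psi/z$ has winding number $1$ if $|z|<1$, and $0$ if $|z|>1$. By the argument principle, $\Delta_z$ has exactly one zero $\omega(z)$ in $\cD$ if $e^{-\gamma}<|z|<1$, and none if $|z|>1$. This zero is simple, so that $\omega$ is holomorphic.

If $|z|=1$, then $\Delta_z$ is nonzero at the points of the unit circle where $\psi\ne z$. By Hurwitz's theorem, it has no zero in $\cD$. Hence $\spr X<1$ in $\cD$. As $\psi(\zeta)$ remains an eigenvalue of $X(\zeta)$ near the unit circle, we get $\Im\theta(t)>0$ when $\Im t>0$ is small. Looking at the first nonconstant Taylor term of $\theta$ at a real point, we deduce that $\theta'>0$ on $\R$. Thus $\psi$ is biholomorphic between neighborhoods of the unit circle, and the uniqueness of the zero shows that $\omega=\psi^{-1}$ just inside the circle.

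In case (a), $\spr X\le1$ gives $\spr M(J(\zeta))\le K/|\zeta|\le K(2|J(\zeta)|+1)$, which is the announced bound. In case (b), $\omega$ does not vanish. It therefore lifts to an extension of $\tau$ to $0\le\Im x<\gamma$, and~\eqref{eq:strip} follows by reflection.
\end{proof}

\subsection{Error estimate on the eigenvalue}\label{sec:estimate}

Let us introduce
\[
\sigma=\gamma\exp\big(-\pi\sqrt{L/\gamma}\big),\qquad \cE_\delta=\{\cos t:\ |\Im t|<\delta\}.
\]
The ellipse $\cE_\delta$ contains the disc $|\mu|<\delta$ and all points within distance $\delta^2/2$ of $\cP$.

\begin{proposition}[Dimension-free analyticity]\label{prop:analytic}
Let $M$ satisfy Assumption~\ref{ass:gap}. Suppose that $M$ is holomorphic near the set $\{\dist(\mu,\cP)\le r\}$, where $0<r\le1$, and that $\spr M\le R$ on this set. Then there is $c=c(K,R,r)>0$ such that $k$ extends holomorphically, with $|k|\le2K$, to the disc $|\mu|<c\sigma$ and to the set $\dist(\mu,\cP)<c\sigma^2$.
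\end{proposition}

\begin{proof}
Assumption~\ref{ass:gap} persists when $\gamma$ decreases, and $c$ may depend on $K$. We may therefore assume that $\gamma(L+1)\le1$. Set $\rho=1/(eR)$. For any subinterval $[\mu_0-r\rho,\mu_0+r\rho]$ of $\cP$, the function $\mu\mapsto M(\mu_0+r\rho\mu)$ satisfies the hypotheses of Lemma~\ref{lem:structure}(b). It thus suffices to prove that~\eqref{eq:strip}, with $g=\gamma$ and $1\le k\le K$, implies that $k$ is holomorphic and bounded by $2K$ in $\cE_\delta$, where $\delta=e^{-\pi}\sigma/4$.

Fix $t_0\in\R$, and let $x_0=\theta(t_0)$ and $a=\gamma\tau'(x_0)/\pi$. The function
\[
T(s)=\tau\Big(x_0+\frac{4\gamma}{\pi}\artanh s\Big)-t_0=\sum_{n\ge1}T_ns^n,\qquad T_1=4a,
\]
is holomorphic in the unit disc, has real coefficients, and has positive imaginary part in the upper half disc. For $0<\varrho<1$, we have $T_n\varrho^n=\frac2\pi\int_0^\pi\Im T(\varrho e^{i\varphi})\sin n\varphi\,d\varphi$. Since $|\sin n\varphi|\le n\sin\varphi$, we obtain Rogosinski's inequality~\cite{Rogosinski}
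\begin{equation}\label{eq:coef}
|T_n|\le4an .
\end{equation}
Hence $|T(s)|\le4a|s|/(1-|s|)^2$. For real $x$, this reads
\begin{equation}\label{eq:growth}
|\tau(x_0+x)-t_0|\le a\big(e^{\pi|x|/\gamma}-1\big).
\end{equation}

We next bound $a$ from below. Let $d(x)=|e^{it_0}-e^{i\tau(x_0+x)}|$, so that
\[
|e^{-\gamma+it_0}-e^{i\tau(x_0+x)}|^2=e^{-\gamma}\big(d(x)^2+4\sinh^2(\gamma/2)\big).
\]
Applying~\eqref{eq:potential} at $e^{-\gamma+it_0}$ and at $e^{it_0}$, we find
\[
L\ge\Re h(e^{-\gamma+it_0})-\Re h(e^{it_0})=-\gamma+\frac1{2\pi}\int_{-\pi}^{\pi}\log\Big(1+\frac{4\sinh^2(\gamma/2)}{d(x)^2}\Big)dx .
\]
Since $2\sinh(\gamma/2)\ge\gamma$, it follows from~\eqref{eq:growth} that
\[
L+\gamma\ge\frac1\pi\int_{-\pi}^{\pi}\Big(S-\frac{\pi|x|}{\gamma}\Big)_+dx,\qquad S=\log\frac\gamma a .
\]
The right-hand side is increasing in $S\ge0$, and equals $\gamma S^2/\pi^2$ as long as $\gamma S\le\pi^2$. This range contains $S=\pi\sqrt{1+L/\gamma}$, because $\gamma(L+\gamma)\le1$. Therefore $S\le\pi\sqrt{1+L/\gamma}$, and $a\ge e^{-\pi}\sigma$.

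Finally, \eqref{eq:coef} gives $|T(s)-4as|<a/4$ on $|s|=1/8$. By Rouch\'e's theorem, $T$ takes each value of modulus less than $a/4$ exactly once in $|s|<1/8$. Thus $\theta$ extends to the disc $|t-t_0|<\delta$, with $|\theta-x_0|\le\frac{4\gamma}\pi\artanh\frac18\le\frac16$. As $t_0$ is arbitrary, the formula
\[
k(\cos t)=\exp\big(i\theta(t)-it+h(e^{it})\big)
\]
extends $k(\cos t)$ to $0\le\Im t<\delta$, with modulus at most $Ke^{1/6+\delta}\le2K$. By reflection, we get an even periodic holomorphic function in the strip $|\Im t|<\delta$, which defines $k$ on $\cE_\delta$.
\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
There is a constant $C$ depending only on $K$ such that every problem in $\cF(\gamma,K)$ satisfies
\[
\cC(k)\le C\gamma^{-2}\exp\Big(2\pi\sqrt{\frac{\log K}{\gamma}}\Big).
\]
\end{theorem}

\begin{remark}
The same bound holds, with $C=C(K,R,r)$, under the hypotheses of Proposition~\ref{prop:analytic}. This covers $A_1\ne0$, given bounds on $\|A(\mu)^{-1}A_1\|$, $\|A(\mu)^{-1}B_0\|$ and $\|A(\mu)^{-1}B_1\|$ over $\cP$.
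\end{remark}

\begin{proof}
By Lemma~\ref{lem:structure}(a), Proposition~\ref{prop:analytic} applies with $r=1$ and $R=5K$. Cauchy's estimate gives $|k'(0)|\le2K/(c\sigma)$. The quotient in~\eqref{eq:C} is then at most $5K/(c\sigma)^2$. This follows from the maximum principle if $|\mu|<c\sigma$, and from $|k(\mu)-k(0)|\le K$ otherwise.
\end{proof}

Cauchy's estimates also give the following fact, which will be used twice. There is $\delta_0=\delta_0(\gamma,K)\in(0,\gamma)$ such that, for every problem in $\cF(\gamma,K)$,
\begin{equation}\label{eq:ellipse}
k\text{ is holomorphic near }\overline{\cE_{\delta_0}},\quad\text{with }\Re k\ge\tfrac12\text{ and }|k|\le2K .
\end{equation}

\section{Optimality of the estimate}\label{sec:lower}

We now show that the exponent in Theorem~\ref{thm:upper} cannot be lowered. Sections~\ref{sec:powers} and~\ref{sec:realization} establish an approximate converse to Lemma~\ref{lem:structure}(a), which is applied to an explicit function in Section~\ref{sec:example}.

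\subsection{Polynomial approximation of the powers of the eigenvalue}\label{sec:powers}

If $M$ is affine, the trace of $M(\mu)^j$ is a polynomial of degree at most $j$ that approximates $k^j$ with relative error at most $\Nh e^{-\gamma j}$. The next lemma produces such polynomials from admissibility alone, and removes the factor $\Nh$.

\begin{lemma}\label{lem:powers}
Let $k$ be $g$-admissible and let $0<\gamma_1<g$. There are a constant $C_1$ and real polynomials $p_j$ of degree at most $j$ such that
\begin{equation}\label{eq:powers}
|p_j/k^j-1|\le\min(1,C_1e^{-\gamma_1j})\quad\text{on }\cP,\qquad j\ge1 .
\end{equation}
If $k$ comes from a problem in $\cF(\gamma,K)$ and $g=\gamma$, then $C_1$ depends only on $\gamma$, $\gamma_1$ and $K$.
\end{lemma}

\begin{proof}
Let $g_1=(g+\gamma_1)/2$, and let $q<1$ be the maximum of $|\omega|$ on $|z|=e^{-g_1}$. For $m\ge1$, the substitution $\zeta=\omega(z)$ and an integration by parts show that the Fourier coefficient of index $-m$ of $\psi^j$ is
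\[
\frac1{2\pi i}\oint_{|\zeta|=1}\psi^j\zeta^{m-1}d\zeta=-\frac jm\,\frac1{2\pi i}\oint_{|z|=e^{-g_1}}z^{j-1}\omega(z)^m\,dz .
\]
Let $W$ be the algebra of absolutely convergent Fourier series, normed by the sum of the moduli of the coefficients, and let $\Pi$ be the projection on the strictly negative frequencies. We obtain
\[
\|\Pi\psi^j\|_W\le\varepsilon_j:=\frac{je^{-g_1j}}{1-q}.
\]

For $Q\in\Pi W$, the function $\overline Q$ has only positive frequencies, so that $\|\Pi(\psi^{2j}\overline Q)\|_W\le\varepsilon_{2j}\|Q\|_W$. If $\varepsilon_{2j}\le1/2$, the contraction principle provides $Q\in\Pi W$ with
\[
Q=\Pi\big(\psi^j-\psi^{2j}\overline Q\big),\qquad\|Q\|_W\le2\varepsilon_j .
\]
On the unit circle, consider the real function $p=(k\circ J)^j\big(1-2\Re(\psi^{-j}Q)\big)$. Then $F^jp=\psi^j-Q-\psi^{2j}\overline Q$ has no negative frequency. Hence $p=\zeta^{-j}e^{jh}(F^jp)$ has no frequency below $-j$. Being real, $p$ is a trigonometric polynomial of degree at most $j$. Its even part has the form $p_j(\cos t)$, and $|p_j/k^j-1|\le4\varepsilon_j$. For the finitely many $j$ such that $\varepsilon_{2j}>1/2$ or $\varepsilon_j>1/4$, we take $p_j=0$. This proves~\eqref{eq:powers}, with $C_1$ depending only on $g$, $\gamma_1$ and an upper bound for $q$ smaller than~$1$.

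It remains to bound $q$ on $\cF(\gamma,K)$. By~\eqref{eq:ellipse}, the series~\eqref{eq:theta} converge for $|\Im t|\le\delta_0$. Since $\theta(t)-t$ has zero mean on the line $\Im t=\delta_0$, some point $t$ of this line satisfies $\Im\theta(t)=\delta_0$. By analytic continuation, $z_0=e^{i\theta(t)}$ is an eigenvalue of $X(e^{it})$. Lemma~\ref{lem:structure}(a) then gives $|\omega(z_0)|=|z_0|=e^{-\delta_0}$. The Schwarz--Pick lemma, applied to $\omega$ on its annulus, bounds $q$ away from $1$ in terms of $\gamma$, $\gamma_1$ and $\delta_0$.
\end{proof}

\subsection{Problems with a prescribed eigenvalue}\label{sec:realization}

We treat the polynomials $p_j$ as traces, and apply Newton's identities.

\begin{lemma}\label{lem:newton}
Let $1\le k\le K$ on $\cP$, and let $p_j$ be real polynomials of degree at most $j$ with $|p_j/k^j-1|\le C_1e^{-\gamma_1j}$ on $\cP$. Define real polynomials $a_j$, of degree at most $j$, and $\chi_N$ by
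\[
\exp\Big(-\sum_{j\ge1}p_j(\mu)\frac{x^j}j\Big)=1-\sum_{j\ge1}a_j(\mu)x^j,\qquad\chi_N(\mu,z)=z^N-\sum_{j=1}^Na_j(\mu)z^{N-j}.
\]
Let $0<\gamma'<\gamma_1$. For $N\ge N_0$ and $\mu\in\cP$, the polynomial $\chi_N(\mu,\cdot)$ has a simple positive root $\tilde k(\mu)$ with $|\tilde k(\mu)-k(\mu)|\le e^{-\gamma'N}$, and its other roots have modulus at most $e^{-\gamma'}\tilde k(\mu)$. Here $N_0$ depends only on $C_1$, $\gamma_1$, $\gamma'$ and $K$.
\end{lemma}

\begin{proof}
Fix $\gamma'<\gamma_3<\gamma_2<\gamma_1$. In the variable $v=k(\mu)x$, the exponential equals
\[
\Phi(v)=(1-v)\exp\Big(\sum_{j\ge1}\big(1-p_j/k^j\big)\frac{v^j}j\Big).
\]
Hence $c|1-v|\le|\Phi(v)|\le C$ for $|v|\le e^{\gamma_2}$. The Taylor polynomial $\Phi_N$ of degree $N$ therefore satisfies $|\Phi-\Phi_N|\le C(|v|e^{-\gamma_2})^N$ for $|v|\le e^{\gamma_3}$. For large $N$, Rouch\'e's theorem applies on both circles $|v|=e^{\gamma_3}$ and $|v-1|=e^{-\gamma_3N}$. Thus $\Phi_N$ has exactly one zero $v_N$ in $|v|\le e^{\gamma_3}$. This zero is real, and $|v_N-1|<e^{-\gamma_3N}$. Since $\chi_N(\mu,z)=z^N\Phi_N(k/z)$, the result follows with $\tilde k=k/v_N$.
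\end{proof}

\begin{proposition}[Realization]\label{prop:realization}
Let $k$ be $g$-admissible for some $g>\gamma$, with $1<k<K$ on $\cP$, and let $\varepsilon>0$. There is a problem in $\cF(\gamma,K)$, with $A=I$ and $\|B_0\|,\|B_1\|\le50K$, whose dominant eigenvalue $\tilde k$ satisfies $|\tilde k-k|\le\varepsilon$ on $\cP$. If $k$ is even, one can also ensure that $\tilde k$ is even and that $u_0=u_0^*$.
\end{proposition}

\begin{proof}
Take $\gamma<\gamma_1<g$ and the polynomials of Lemma~\ref{lem:powers}, which satisfy $|p_j|\le2K^j$ on $\cP$. If $k$ is even, we modify them as follows. When $C_1e^{-\gamma_1j}\le1/3$, we replace $p_j$ by its even part multiplied by $k(0)^j/p_j(0)$. Otherwise, we replace it by the constant $k(0)^j$. The new polynomials are even, and satisfy $p_j(0)=k(0)^j$, $|p_j|\le2K^j$, and the hypothesis of Lemma~\ref{lem:newton} with a larger $C_1$.

We apply that lemma with $\gamma'=\gamma$, and with $N$ so large that $|\tilde k-k|\le\varepsilon$ and $1\le\tilde k\le K$. The series defining the $a_j$ is majorized by $(1-Kx)^{-2}$, so that $|a_j|\le(j+1)K^j\le(2K)^j$ on $\cP$. By Bernstein's inequality, $|a_j|\le(1+\sqrt2)^j(2K)^j$ on the circle $|\mu|=1$. Writing $a_j(\mu)=\sum_{m\le j}a_{jm}\mu^m$, we get $|a_{jm}|\le(5K)^j$.

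We define $B(\mu)$ as the weighted adjacency matrix of a directed graph. There is a vertex $0$, with a loop of weight $a_1(\mu)$. For each $2\le j\le N$ and each $m$ with $a_{jm}\ne0$, we attach a cycle of length $j$ passing through $0$ and through $j-1$ new vertices. Its $j-2$ edges that avoid $0$ have weight $b=20K$. Its two other edges have weights $\pm(|a_{jm}|b^{2-j})^{1/2}$, of modulus at most $b2^{-j}$, with signs such that the product of all $j$ weights is $a_{jm}$. We then multiply $m$ of these weights by $\mu$, starting with the two edges at $0$.

The matrix $B(\mu)$ is affine. Since all cycles meet at $0$, we have $\det(I-xB(\mu))=1-\sum_{j\le N}a_j(\mu)x^j$. The nonzero eigenvalues of $B(\mu)$ are thus the nonzero roots of $\chi_N(\mu,\cdot)$, with the same multiplicities. Separating the loop, the edges that avoid $0$, the edges that leave $0$ and those that enter $0$, we obtain
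\[
\|B_0\|,\|B_1\|\le5K+b+2b\Big(\sum_{j\ge2}(j+1)4^{-j}\Big)^{1/2}\le50K .
\]

In the even case, the $a_j$ and $\tilde k$ are even. Moreover, the exponential equals $1-k(0)x$ at $\mu=0$, so that $a_j(0)=0$ for $j\ge2$. Every attached cycle then has $m\ge2$, and both its edges at $0$ vanish for $\mu=0$. Hence $u_0=u_0^*$ is the coordinate vector of the vertex $0$.
\end{proof}

\subsection{The lower bound}\label{sec:example}

\begin{theorem}[Lower bound]\label{thm:lower}
There are $C,\gamma_0>0$, depending only on $K$, such that for every $\gamma\le\gamma_0$ some problem in $\cF(\gamma,K)$ satisfies
\[
A=I,\qquad\|B_0\|,\|B_1\|\le50K,\qquad u_0=u_0^*,\qquad\cC(k)\ge\gamma^{C}\exp\Big(2\pi\sqrt{\frac{\log K}{\gamma}}\Big).
\]
\end{theorem}

\begin{remark}
Together with Theorem~\ref{thm:upper}, this proves~\eqref{eq:main}. In the example, the Galerkin problem on $\V_1$ is one-dimensional, the eigenvalue has condition number $1$ at the snapshot, and both residual norms are at most $50K|\mu|$. We do not estimate the size $\Nh$ of the matrices.
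\end{remark}

\begin{proof}
We construct a function $\tau$ that nearly saturates~\eqref{eq:growth}, and we recover $k$ from it. Let $g=\gamma+\gamma^2$, and let $w\in[g,1/4]$ be chosen later. Set
\[
Z=\frac\pi2+\pi\mathbb Z,\qquad G=\{s\in\R:\dist(s,Z)\ge w\},\qquad\beta=\frac{\pi}{\pi-2w},\qquad S=\frac{\pi w}g .
\]
Using the probability density $\kappa(x)=\frac\pi{4g}\cosh^{-2}\frac{\pi x}{2g}$, we define $\tau$ by
\[
\tau(0)=0,\qquad\tau'(x)=\beta\int_G\kappa(x-s)\,ds .
\]
This function is odd and increasing, with $\tau(x+\pi)=\tau(x)+\pi$. In particular, $\tau(\pi/2)=\pi/2$. It is holomorphic for $|\Im x|<g$, and it satisfies~\eqref{eq:strip} because
\[
\Im\tau(x)=\frac\beta2\int_G\Im\tanh\frac{\pi(x-s)}{2g}\,ds .
\]
Its inverse has the form $\theta(t)=t-\sum_{m\ge1}f_m\sin mt$, where only even $m$ occur and the $f_m$ decay exponentially. Let $f^0(t)=\sum_{m\ge1}f_m\cos mt$. For any constant $f_0$, the formula $k(\cos t)=\exp(f_0+f^0(t))$ defines an even $g$-admissible function.

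For real $x$, we have
\begin{equation}\label{eq:taubounds}
\tfrac15e^{-\pi\dist(x,G)/g}\le\tau'(x)\le\beta,\qquad\tau'(\pi/2)\le2\beta\int_w^\infty\kappa\le3e^{-S}.
\end{equation}
The first inequality follows by integrating $\kappa(x-s)\ge\frac\pi{4g}e^{-\pi|x-s|/g}$ over an interval of length $g$ in $G$ that starts at a point of $G$ nearest to $x$.

\medskip
\noindent\emph{Range of $k$.} The measure $d\nu=(\theta'-1/\beta)\,dt$ is nonnegative, and its mass on $[0,2\pi]$ is $4w$. The kernel in~\eqref{eq:potential} has zero mean, so that
\[
f^0(t)=\frac1\pi\int_{t-\pi}^{t+\pi}\log|e^{it}-e^{is}|\,d\nu(s)\le w .
\]
For a lower bound, let $I$ be an interval of length $ge^{-v}/3$. We claim that
\begin{equation}\label{eq:mass}
\nu(I)\le2(w-gv/\pi)+2g\quad\text{if }0\le v\le S,\qquad\nu(I)\le2ge^{S-v}\quad\text{if }v\ge S .
\end{equation}
The second bound follows from $\theta'\le5e^S$. If the first one failed, $\theta(I)$ would contain an interval of length $2(w-gv/\pi)+2g\le1$. The points of this interval at distance at least $w-gv/\pi$ from $Z$ would form a set of measure at least $2g$. On this set, $\dist(x,G)\le gv/\pi$, and hence $\tau'\ge e^{-v}/5$ by~\eqref{eq:taubounds}. We would get $|I|\ge2ge^{-v}/5$, a contradiction.

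Since $|e^{it}-e^{is}|\ge|t-s|/2$ for $|t-s|\le\pi$, it follows from~\eqref{eq:mass} that
\begin{align*}
-\pi f^0(t)&\le4w\log\frac{12}g+\int_0^\infty\nu\big(\{s:|s-t|<ge^{-v}/6\}\big)\,dv\\
&\le4w\log\frac{12}g+\frac{\pi w^2}g+2\pi w+2g .
\end{align*}
Thus $\max f^0-\min f^0\le\frac wg\big(w+C_0g\log\frac1g\big)$ for an absolute constant $C_0>0$. We now choose
\[
w=\sqrt{Lg}-C_0g\log(1/g),
\]
which lies in $[g,1/4]$ when $\gamma$ is small. The oscillation of $f^0$ is then less than $L$, and we can select $f_0$ so that $1<k<K$. Note that $S=\pi\sqrt{L/\gamma}-O(\log\frac1\gamma)$.

\medskip
\noindent\emph{Size of $\cC(k)$.} The identity $\int_{-\pi}^\pi\frac{1-\cos ms}{1-\cos s}\,ds=2\pi m$ gives
\[
\theta'(\pi/2)=1+\frac1\pi\int_{-\pi}^\pi\frac{f(\pi/2+s)-f(\pi/2)}{|e^{is}-1|^2}\,ds ,\qquad f=f_0+f^0 .
\]
As $k\ge1$ and $k'(0)=0$, the numerator has modulus at most $\min(L,\cC(k)s^2)$. Using~\eqref{eq:taubounds}, we find
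\[
\frac{e^S}3\le\theta'(\pi/2)\le1+\frac4\pi\int_\R\min\Big(\frac L{s^2},\cC(k)\Big)ds=1+\frac{16}\pi\sqrt{L\,\cC(k)} .
\]
For small $\gamma$, there is therefore $\mu\ne0$ such that $|k(\mu)-k(0)|>ce^{2S}\mu^2$, with $c=c(K)>0$. If $\varepsilon$ is small enough, this strict inequality also holds for the even function $\tilde k$ of Proposition~\ref{prop:realization}, which proves the theorem.
\end{proof}

\section{Optimal convergence rate of reduced-order models}\label{sec:rate}

In this section, $\gamma$ is fixed and the reduced dimension grows. We first consider arbitrary reduced models, and then Galerkin projections.

\subsection{Best reduced models}

Let $D_N(\gamma,K)$ be the supremum, over the problems in $\cF(\gamma,K)$, of the infimum of $\max_\cP|k-k_N|$ over the reduced models of dimension $N$.

\begin{theorem}[Optimal rate]\label{thm:rate}
For every $0<\gamma'<\gamma$, there are $c=c(K)>0$ and $C=C(\gamma,\gamma',K)$ such that
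\[
\frac cN\,e^{-\gamma N}\le D_N(\gamma,K)\le Ce^{-\gamma'N},\qquad N\ge1 .
\]
In particular, $D_N(\gamma,K)^{1/N}\to e^{-\gamma}$. The lower bound already holds for problems with $A=I$ and $\|B_0\|,\|B_1\|\le50K$.
\end{theorem}

\begin{remark}
The lower bound covers the reduced models given by Galerkin or Petrov--Galerkin projection on any parameter-independent spaces. The models used for the upper bound need not be projections.
\end{remark}

\begin{proof}
For the lower bound, set
\[
m=N+1,\qquad g=\gamma+\frac1m,\qquad\delta=\frac{\min(1,L)}{4m}\,e^{-mg-1},\qquad k(\cos t)=\sqrt K\,e^{\delta\cos mt}.
\]
Then $1<k<K$ and $\theta(t)=t-\delta\sin mt$. For $|\Im x|<g$, the map $s\mapsto\delta\sin m(x+s)$ is a contraction of the disc $|s|\le1/m$. Its fixed point $s(x)$ is holomorphic in $x$, and $\tau(x)=x+s(x)$. If $\tau(x)$ is real, so is $x=\theta(\tau(x))$. Since $\tau'>0$ on $\R$, condition~\eqref{eq:strip} follows.

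Proposition~\ref{prop:realization} provides a problem whose eigenvalue $\tilde k$ is within $\delta/8$ of $k$. Suppose that a reduced model satisfies $|k_N-\tilde k|\le\delta/8$ on $\cP$. At the $N+2$ points $\cos(l\pi/m)$, $0\le l\le m$, the continuous function $k_N-\sqrt K$ is then alternately at least $\delta/4$ and at most $-\delta/4$. For each real $z$ with $|z-\sqrt K|<\delta/4$, the polynomial $\mu\mapsto\det(B_N(\mu)-zA_N(\mu))$ thus has at least $N+1$ zeros. Its degree is at most $N$, so it vanishes identically. Then $A_N(0)^{-1}B_N(0)$ has infinitely many eigenvalues, which is impossible. Hence $D_N\ge\delta/8\ge ce^{-\gamma N}/N$.

For the upper bound, we may assume that $N$ is large, since $D_N\le K$. Lemmas~\ref{lem:structure}, \ref{lem:powers} and~\ref{lem:newton} give a real polynomial $\chi_N(\mu,z)$ of total degree $N$, with coefficient $1$ on $z^N$, whose dominant root is simple, positive and within $e^{-\gamma'N}$ of $k$. After an arbitrarily small real perturbation of the other coefficients, the associated projective curve is smooth, and the dominant root is still simple, positive and within $2e^{-\gamma'N}$ of $k$. By Dixon's theorem~\cite{Dixon} (see also~\cite[Section~4]{Beauville}), a complex ternary form of degree $N$ that defines a smooth curve is the determinant of an $N\times N$ matrix of linear forms. The perturbed polynomial thus equals $\det(zA_N-B_N(\mu))$, with $A_N$ constant and $B_N$ affine. The coefficient of $z^N$ shows that $\det A_N=1$.
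\end{proof}

\subsection{Galerkin projection on direct and adjoint snapshots}

For a problem in $\cF(\gamma,K)$ and $n\ge2$, we choose the snapshot parameters as weighted Fekete points~\cite{ST}. In other words, $\mu_1,\dots,\mu_n\in\cP$ maximize
\begin{equation}\label{eq:fekete}
\prod_{i<l}|\mu_i-\mu_l|\;\prod_ik(\mu_i)^{-(n-1)} .
\end{equation}

\begin{proposition}[Galerkin rate]\label{prop:galerkin}
Suppose that the Galerkin projection on the space~\eqref{eq:V}, for these parameters, is a reduced model such that:
\begin{enumerate}
\item[(i)] on $\cP$, we have $1/2\le k_N\le2K$, and the other reduced eigenvalues have modulus at most $e^{-\gamma}k_N$;
\item[(ii)] $k_N(\mu_i)=k(\mu_i)$ for $1\le i\le n$.
\end{enumerate}
Then $\max_\cP|k-k_N|\le Ce^{-2\gamma'n}$ for every $0<\gamma'<\gamma$, with $C=C(\gamma,\gamma',K)$.
\end{proposition}

\begin{remark}
Since $N=\dim\V_n\le2n$, this is the rate of Theorem~\ref{thm:rate}. No approximation property of the eigenvectors is used. The number $k(\mu_i)$ is always a reduced eigenvalue at $\mu_i$, and (ii) only asks that it be the dominant one. Conditions (i) and (ii) are hypotheses that can be checked on the reduced matrices; we do not claim that they always hold. The points~\eqref{eq:fekete} depend on $k$, and we do not claim this rate for the greedy selection of~\cite{CDELM}.
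\end{remark}

\begin{proof}
The snapshots $u_{\mu_i}$ and $u^*_{\mu_i}$ are right and left eigenvectors of the reduced problem at $\mu_i$. By (ii) and the formula for the derivative of a simple eigenvalue, $k_N'(\mu_i)=k'(\mu_i)$. This is the usual Hermite interpolation property of subspace methods~\cite{SK}.

Let $j=2n-2$ and $\gamma'<\gamma_1<\gamma$. After multiplying $B_N$ by $2$, the reduced problem belongs to $\cF(\gamma,4K)$. Lemma~\ref{lem:powers} gives polynomials $p$ and $\tilde p$, of degree at most $j$, such that $\eta=p/k^j-1$ and $\tilde\eta=\tilde p/k_N^j-1$ are bounded by $Ce^{-\gamma_1j}$ on $\cP$. Let $\ell_i$ be the Lagrange polynomials of the nodes, and let $\varphi_i=\ell_i\,(k(\mu_i)/k)^{n-1}$. The maximality of~\eqref{eq:fekete} implies that $|\varphi_i|\le1$ on $\cP$.

We also need bounds on derivatives. Suppose that a holomorphic function is bounded by $\varepsilon$ on $\cP$ and by $\varepsilon e^{Cj}$ on a fixed ellipse $\cE_\delta$. By the three lines theorem in the variable $t$, it is bounded by $\varepsilon e^C$ on $\cE_{\delta/j}$. Its derivative is then at most $C'j^2\varepsilon$ on $\cP$. By~\eqref{eq:ellipse} and Bernstein's inequality, this applies to $\eta$, $\tilde\eta$ and $\varphi_i$. Therefore
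\[
|\eta'|+|\tilde\eta'|\le Cj^2e^{-\gamma_1j},\qquad|\varphi_i'|\le Cj^2\qquad\text{on }\cP .
\]

Now consider
\[
E=\frac{\tilde p-p}{k^j}=\Big(\frac{k_N}k\Big)^j(1+\tilde\eta)-1-\eta .
\]
At the nodes, $E=\tilde\eta-\eta$ and $E'=\tilde\eta'-\eta'$. The Hermite interpolation formula for $\tilde p-p$, divided by $k^j$, reads
\[
E(\mu)=\sum_{i=1}^n\varphi_i(\mu)^2\Big[E(\mu_i)+(\mu-\mu_i)\big(E'(\mu_i)-2\varphi_i'(\mu_i)E(\mu_i)\big)\Big].
\]
Hence $|E|\le Cn^3e^{-\gamma_1j}$ on $\cP$. For large $n$, we conclude that
\[
\Big|\frac{k_N}k-1\Big|\le\Big|\Big(\frac{k_N}k\Big)^j-1\Big|=\Big|\frac{E+\eta-\tilde\eta}{1+\tilde\eta}\Big|\le Ce^{-2\gamma'n}.
\]
The remaining values of $n$ are covered by enlarging $C$.
\end{proof}

\section{Nonnegative problems and the symmetric case}\label{sec:positive}

We end by showing that the sign structure of neutronics rules out the behavior found in Theorem~\ref{thm:lower}. Inequalities and absolute values of matrices are understood entrywise. Recall that a nonsingular M-matrix is a matrix $D-Q$, where $D$ is positive diagonal, $Q\ge0$ has zero diagonal, and $\spr(D^{-1}Q)<1$.

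\begin{theorem}[Nonnegative problems]\label{thm:positive}
Suppose that $A_1$ is diagonal and that, for all $\mu\in\cP$, $A(\mu)$ is a nonsingular M-matrix and $B(\mu)\ge0$. Under Assumption~\ref{ass:gap}, we have $\cC(k)\le C/\gamma$, where $C$ depends only on $K$.
\end{theorem}

\begin{remark}
The order $1/\gamma$ is optimal, by~\eqref{eq:sym}. The sign conditions hold for M-matrix discretizations of the multigroup diffusion equations with lumped reaction terms, when $\mu$ acts affinely on the absorption and on the nonnegative fission cross sections. In contrast with the perturbative analysis of~\cite{CDELM}, the skew-symmetric part need not be small.
\end{remark}

\begin{proof}
Write $A(\mu)=D(\mu)-Q$. By the Neumann series, each entry of $A(\mu)^{-1}$ is a sum, with nonnegative coefficients, of products of the functions $1/D(\mu)_{ii}$. Hence $|A(\mu)^{-1}|\le A(\Re\mu)^{-1}$ whenever $\Re\mu\in\cP$, and each entry is log-convex or identically zero on $\cP$. Kingman's theorem~\cite{Kingman} states that the spectral radius of a matrix with such entries has the same property. It applies to $\kappa(x)=\spr(A(x)^{-1}B_0)$.

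Since $B(\pm1)\ge0$, we have $|B_1|\le B_0$. Thus $|B(\mu)|\le(1+|\mu|)B_0$ for complex $\mu$, and $B(x)\ge(1-|x|)B_0$ for $x\in\cP$. In particular, $\kappa(\pm1/2)\le2K$, while $\kappa(0)=k(0)\ge1$. By convexity, $|\log\kappa(x)-\log\kappa(0)|\le2|x|\log(2K)$ for $|x|\le1/2$. With $\Lambda=2+2\log(2K)$, we obtain
\begin{equation}\label{eq:lip}
\spr M(\mu)\le k(0)e^{\Lambda|\mu|}\quad(\mu\in\mathbb C,\ |\mu|\le\tfrac12),\qquad k(x)\ge k(0)e^{-\Lambda|x|}\quad(x\in\R,\ |x|\le\tfrac12).
\end{equation}

We now enlarge the gap by a shift and an inversion. Let $s=\gamma/(20\Lambda)$ and
\[
\widehat M(\xi)=\frac\gamma2\Big(e^{\gamma/4}I-\frac{M(s\xi)}{k(0)}\Big)^{-1}.
\]
By~\eqref{eq:lip} and the inequality $e^{\gamma/4}-e^{\gamma/10}\ge0.15\gamma$, this function is holomorphic near the disc $|\xi|\le2$, and its spectral radius is at most $4$ on this disc. For $\xi\in\cP$, we have $0.2\gamma\le e^{\gamma/4}-k(s\xi)/k(0)\le0.34\gamma$, so that the corresponding eigenvalue $\hat k(\xi)$ of $\widehat M(\xi)$ lies in $[1.4,2.5]$. Since $e^{\gamma/4}-e^{-0.95\gamma}\ge0.86\gamma$, the other eigenvalues have modulus at most $0.6$. Hence $\widehat M$ satisfies Assumption~\ref{ass:gap} with $\log2$ and $3$ in place of $\gamma$ and $K$.

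By Proposition~\ref{prop:analytic}, the first two derivatives of $\hat k$ are bounded by an absolute constant on an interval $|\xi|\le c$, with $c>0$ absolute. The identity
\[
k(s\xi)=k(0)\Big(e^{\gamma/4}-\frac{\gamma}{2\hat k(\xi)}\Big)
\]
then gives $|k''(\mu)|\le CK\gamma/s^2\le C'/\gamma$ for $|\mu|\le cs$. Finally, \eqref{eq:lip} and $1\le k\le K$ imply that $|k(\mu)-k(0)|\le C|\mu|$ on $\cP$, and hence that $|k'(0)|\le C$. For $|\mu|\ge cs$, the quotient in~\eqref{eq:C} is therefore at most $2C/(cs)\le C'/\gamma$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Baxter} G.~Baxter, \emph{A norm inequality for a ``finite-section'' Wiener--Hopf equation}, Illinois J. Math., 7 (1963), pp.~97--103.

\bibitem{Beauville} A.~Beauville, \emph{Determinantal hypersurfaces}, Michigan Math. J., 48 (2000), pp.~39--64.

\bibitem{CDELM} Y.~Conjungo Taumhas, G.~Dusson, V.~Ehrlacher, T.~Leli\`evre, and F.~Madiot, \emph{Reduced basis method for non-symmetric eigenvalue problems: application to the multigroup neutron diffusion equations}, ESAIM Math. Model. Numer. Anal., 58 (2024), pp.~1959--1987; arXiv:2307.05978.

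\bibitem{Apollo} Y.~Conjungo Taumhas, V.~Ehrlacher, G.~Dusson, T.~Leli\`evre, and F.~Madiot, \emph{An application of reduced basis methods to core computation in APOLLO3}, arXiv:2311.13902, 2023.

\bibitem{Dixon} A.~C. Dixon, \emph{Note on the reduction of a ternary quantic to a symmetrical determinant}, Proc. Cambridge Philos. Soc., 11 (1902), pp.~350--351.

\bibitem{GR} P.~German and J.~C. Ragusa, \emph{Reduced-order modeling of parameterized multi-group diffusion $k$-eigenvalue problems}, Ann. Nucl. Energy, 134 (2019), pp.~144--157.

\bibitem{GGMO} S.~Giani, L.~Grubi\v{s}i\'c, A.~Mi\k{e}dlar, and J.~S. Ovall, \emph{Robust error estimates for approximations of non-self-adjoint eigenvalue problems}, Numer. Math., 133 (2016), pp.~471--495.

\bibitem{Globevnik} J.~Globevnik, \emph{Schwarz's lemma for the spectral radius}, Rev. Roumaine Math. Pures Appl., 19 (1974), pp.~1009--1012.

\bibitem{HN} F.~Hrobat and Y.~Nakatsukasa, \emph{Solving a sequence of eigenvalue problems using snapshot and row subsampling}, arXiv:2610.19326, 2026.

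\bibitem{Kato} T.~Kato, \emph{Perturbation Theory for Linear Operators}, Springer, 1966.

\bibitem{KOR} K.~H. Kim, N.~S. Ormes, and F.~W. Roush, \emph{The spectra of nonnegative integer matrices via formal power series}, J. Amer. Math. Soc., 13 (2000), pp.~773--806.

\bibitem{Kingman} J.~F.~C. Kingman, \emph{A convexity property of positive matrices}, Quart. J. Math., 12 (1961), pp.~283--284.

\bibitem{Kloeckner} B.~R. Kloeckner, \emph{Effective perturbation theory for linear operators}, arXiv:1703.09425, 2017.

\bibitem{MMG} M.~Manucci, E.~Mengi, and N.~Guglielmi, \emph{Uniform approximation of eigenproblems of a large-scale parameter-dependent Hermitian matrix}, arXiv:2409.05791, 2024.

\bibitem{PV} I.~E. Pritsker and R.~S. Varga, \emph{Weighted polynomial approximation in the complex plane}, Constr. Approx., 14 (1998), pp.~475--492.

\bibitem{Rogosinski} W.~Rogosinski, \emph{\"Uber positive harmonische Entwicklungen und typisch-reelle Potenzreihen}, Math. Z., 35 (1932), pp.~93--121.

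\bibitem{ST} E.~B. Saff and V.~Totik, \emph{Logarithmic Potentials with External Fields}, Springer, 1997.

\bibitem{SK} P.~Sirkovi\'c and D.~Kressner, \emph{Subspace acceleration for large-scale parameter-dependent Hermitian eigenproblems}, SIAM J. Matrix Anal. Appl., 37 (2016), pp.~695--718.

\bibitem{Vesentini} E.~Vesentini, \emph{On the subharmonicity of the spectral radius}, Boll. Un. Mat. Ital. (4), 1 (1968), pp.~427--429.

\end{thebibliography}
\end{document}
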